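# The Complexity of Decentralized Stochastic Optimization with Arbitrarily Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ machines that seek an $\varepsilon$-stationary point of a smooth non-convex function on $\mathbb R^d$ using stochastic gradients. They communicate over a fixed undirected graph with arbitrary bandwidths, latencies and compute speeds. Their messages may be arbitrary bit strings.

We (i) determine the minimax running time on *every* such network up to logarithmic factors, provided that $d\ge\tilde\Omega(L\Delta/\varepsilon^2)$. It is $\tilde\Theta(\tau_\star L\Delta/\varepsilon^2)$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\tau_\star$ an explicit flow quantity. Earlier lower bounds of this kind restricted both the algorithm and the compressor. We (ii) show that this time is attained by mini-batch SGD on a suitable subnetwork, exchanging full vectors with logarithmic precision. Hence, in the worst case, no compression scheme gains more than polylogarithmic factors, even when all machines sample from the same distribution. We (iii) give the corresponding characterization for heterogeneous data and equal compute speeds.

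## 1 Introduction

Data-parallel training spends much of its time exchanging high-dimensional vectors, and many methods shorten these messages. Koloskova, Stich and Jaggi (2019) showed that decentralized SGD converges under arbitrarily strong compression, and that the graph and the compressor enter only the higher-order terms of the rate. This leaves a basic question open: *given a network, how fast can any method train on it, if the method may choose every bit it sends?*

We answer this question for the problem
$$\text{find } \hat x\in\mathbb R^d \text{ with } \|\nabla f(\hat x)\|\le\varepsilon,\qquad f=\frac1n\sum_{v=1}^n f_v, \tag{1}$$
where $f$ is smooth and node $v$ can compute stochastic gradients of $f_v$. Our main case is the *homogeneous* one, $f_v=f$. It is the harder case for lower bounds, because every node could solve the problem alone.

**Decentralized Communication.** Each link has a bandwidth, measured in bits, and a latency. Nodes may quantize, sketch, use error feedback, or code across coordinates, iterations and senders.

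**Decentralized Optimization.** On one machine, (1) takes about $L\Delta/\varepsilon^2$ gradient steps with batches of size $\sigma^2/\varepsilon^2$, where $\sigma^2$ is the gradient variance. A group of machines can share the work for a batch, but it must then exchange a vector at every step. Let $\tau_\star$ be the time per step of the best group.

**Communication Compression.** Compression aims to beat $\tau_\star$ by sending much less than one vector per step. This looks plausible for homogeneous data, since the receiver has its own information about $f$. We show that it is impossible in the worst case.

**Contributions.**

- We prove that every randomized protocol needs $\Omega\big(\tau_\star L\Delta/(\varepsilon^2\log^4 n)\big)$ rounds on every network (Theorem 4). This resolves, in a synchronous bit model, the problem posed by Tyurin (2026b) of removing the restrictions on compressors and algorithms.
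- We give a matching algorithm (Theorem 3). The characterization treats bandwidth and latency together, through a covering theorem for flows with deadlines (Theorem 2).
- We determine the complexity for heterogeneous data (Theorem 5).

## 2 Related Work

**Stochastic Optimization.** Carmon et al. (2020) and Arjevani et al. (2023) proved the optimality of gradient descent and SGD for (1) on one machine. We borrow their chain of hidden directions, their soft projection, and the oracle of Arjevani et al. that shows the next direction with small probability.

**Decentralized Optimization.** Choco-SGD was extended to non-convex objectives by Koloskova et al. (2020). Later methods, such as BEER (Zhao et al., 2022), improved its dependence on the accuracy. Lu and De Sa (2021) bound the number of rounds on worst-case graphs. Tyurin and Richtárik (2024) treat arbitrary delays with uncompressed messages. For convex problems with a limited number of rounds, Woodworth et al. (2021) show that the better of mini-batching and a single machine is optimal.

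**Gradient Compression.** The lower bounds of Huang et al. (2022) let an adversary choose the compressor, so they do not exclude a well-designed one. The closest work is that of Tyurin (2026a,b), who treats homogeneous data on the star and then on all graphs with bandwidth constraints. The latter paper gives an algorithm based on Gomory–Hu trees and a lower bound that matches it up to $\log^{14}n$. That bound applies to zero-respecting methods whose messages are subsets of coordinates chosen independently of the data. The strategy of selecting one well-connected group comes from these works. So does the idea of defeating lucky workers by requiring $O(\log n)$ successive discoveries.

**Communication Complexity.** Lower bounds for unrestricted messages are known for distributed convex optimization (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021) and mean estimation (Braverman et al., 2016). These bounds amount to $\tilde\Omega(1)$ vectors per machine in total, whereas we need one vector per iteration. Our cuts are the cuts over time of Ford and Fulkerson (1958). They are close to the moving cuts of Haeupler, Wajc and Zuzic (2020).

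## 3 Averaging with Limited Bandwidth

This section defines the model and states the two facts about networks that we need. Logarithms are to base 2, $n\ge2$, and $c,C$ denote positive absolute constants.

### 3.1 Protocols

A *network* is a connected undirected graph on $[n]$. Edge $e$ has a bandwidth $b_e$ and a latency $\ell_e$, both positive integers. Node $v$ needs $h_v\in\{1,2,\dots,\infty\}$ rounds per stochastic gradient, and at least one $h_v$ is finite.

At each time $s=0,1,\dots$, node $v$ does the following.

1. It reads the bits that arrive at time $s$, and the oracle answer if one is due.
2. It writes $b_e$ bits on each incident edge $e$. They arrive at time $s+\ell_e$.
3. If it has no pending query, it may query any point of $\mathbb R^d$. The answer arrives at time $s+h_v$.

At the final time $T$, one node outputs $\hat x$. Nodes know the network and all problem parameters. They share randomness and have unlimited memory and computing power.

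### 3.2 Transfer Capacity

For $\pi:[n]\to\mathbb Z$, put
$$\operatorname{cost}(\pi):=\sum_{e=\{u,v\}} b_e\,\big(|\pi(u)-\pi(v)|-\ell_e\big)_+ .$$

**Definition 1 (Capacity and balls).** For $A\subseteq[n]$ and an integer $\tau\ge0$, let
$$\operatorname{cap}_\tau(A,v):=\min\big\{\operatorname{cost}(\pi)\;:\;\pi:[n]\to\{0,\dots,\tau+1\},\ \pi|_A=0,\ \pi(v)=\tau+1\big\},$$
with value $\infty$ if $v\in A$. The *ball* around $r$ is $B(r,\tau):=\{v:\operatorname{cap}_\tau(r,v)\ge d\}$.

By Lemma 6, $\operatorname{cap}_\tau(A,v)$ is the number of bits that can be routed from $A$ to $v$ in $\tau$ rounds.

**Definition 2 (Batch time and transfer time).** For a batch size $\nu\ge1$, let
$$N(\tau):=\max_r\sum_{v\in B(r,\tau)}\lfloor \tau/h_v\rfloor,\qquad \tau_\star:=\min\{\tau:N(\tau)\ge\nu\}.$$
Let $\bar\tau$ be the least $\tau$ such that $B(r,\tau)=[n]$ for all $r$.

| topology | $\tau_\star$ | $\bar\tau$ |
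|---|---|---|
| ring | $\min\{\nu,\ 1/\omega+\nu^{1/2}+\nu/n\}$ | $1/\omega+n$ |
| 2d-torus | $\min\{\nu,\ 1/\omega+\nu^{1/3}+\nu/n\}$ | $1/\omega+\sqrt n$ |
| star | $\min\{\nu,\ 1/\omega+\nu/n\}$ | $1/\omega$ |
| fully connected | $\min\{\nu,\ 1+1/(n\omega)+\nu/n\}$ | $1+1/(n\omega)$ |

*Table 1: Values up to constants for $h_v=\ell_e=1$ and $b_e=\omega d$ with $\omega\le1$. See Section 5.*

### 3.3 Exact Summation in a Ball

The first fact follows from standard network coding. The reversal step in its proof is known (see Rai and Dey, 2012).

**Theorem 1.** *Let $q>n$ be prime, and let each node of $B(r,\tau)$ hold a vector in $\mathbb F_q^d$. All these nodes can learn the sum in $2\tau\lceil\log q\rceil$ rounds.*

*Proof.* Group $\lceil\log q\rceil$ rounds into one. Edge $e$ then carries $b_e$ field elements per round, with latency at most $\ell_e$.

We use the multicast theorem (Li, Yeung and Cai, 2003; Jaggi et al., 2005). It states that if the source of an acyclic network with integer capacities has max-flow at least $d$ to each of fewer than $q$ sinks, then an $\mathbb F_q$-linear code delivers $d$ source symbols to all sinks.

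Apply it to the time-expanded graph of Lemma 6. This gives a linear circuit that computes $z\mapsto(z,\dots,z)$ from $r$ to the ball in $\tau$ rounds. Reversing all arcs and transposing all local maps gives a circuit for the transposed map $(z_v)_v\mapsto\sum_v z_v$. Since links are symmetric, the reversed circuit also runs on the network in $\tau$ rounds. Run it, and then multicast the result. ∎

### 3.4 Many Senders Reach Few Balls

Several senders may jointly deliver a vector to a node that none of them could serve alone. The second fact limits this effect.

**Theorem 2.** *Let $m\ge\log n$, $J\ge4m^2$ and $t,\tau\ge0$ be integers with $\tau+1\ge2J(t+1)$. For every $A\subseteq[n]$, the set*
$$\Gamma(A):=\{v:\operatorname{cap}_t(A,v)\ge 8d/J\}$$
*is covered by at most $4|A|$ balls $B(r,\tau)$.*

The proof is in Appendix B. The theorem takes over the role of the Gomory–Hu tree, which does not account for latency.

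## 4 Decentralized Stochastic Optimization

Throughout, we write
$$I:=L\Delta/\varepsilon^2\ \ge 1,\qquad \nu:=\max\{1,\sigma^2/\varepsilon^2\}.$$

### 4.1 Proposed Scheme

Let $S=B(r,\tau_\star)$ attain the maximum $N=N(\tau_\star)$. Put $I'=\lceil16I\rceil$ and $\gamma=\varepsilon/(2\sqrt{nd})$. Let $q$ be the least prime above $n+14\sqrt{I'nd}$.

> **Algorithm 1 (Mini-batch SGD on the best ball).** Set $x^{(0)}=0$. For $k=0,\dots,I'-1$, each $v\in S$ does the following.
> 1. Compute $16\lfloor\tau_\star/h_v\rfloor$ stochastic gradients at $x^{(k)}$ and divide their sum by $16N\gamma$.
> 2. Round each coordinate randomly, without bias, to an adjacent integer.
> 3. Sum these vectors over $S$ modulo $q$ by Theorem 1. Read the entries in $(-q/2,q/2)$ and multiply by $\gamma$ to get $g^{(k)}$.
> 4. Set $x^{(k+1)}=x^{(k)}-g^{(k)}/L$.
>
> Node $r$ outputs one of $x^{(0)},\dots,x^{(I'-1)}$, chosen uniformly at random.

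Nodes outside $S$ act as relays.

### 4.2 Convergence Analysis

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. A query at $x$ returns, using fresh randomness, a vector $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

Let $T_\varepsilon$ be the least $T$ for which some protocol solves (1) with probability at least $2/3$ on every instance satisfying Assumption 1.

**Theorem 3.** *On every network, Algorithm 1 gives $T_\varepsilon\le C\,I\,\tau_\star\log(ndI)$.*

### 4.3 Lower Bound for All Protocols

The following is our main result.

**Theorem 4.** *On every network, if $I\ge C\log^2n$ and $d\ge C\,I\log(nI\tau_\star)$, then*
$$T_\varepsilon\ \ge\ \frac{c\,I\,\tau_\star}{\log^4 n}.$$

The proofs are in Appendices C and D. We describe the main obstacle here.

The usual hard function hides a chain of $K$ directions, and a query must correlate with one direction in order to see the next. If the directions occupy separate coordinate blocks, each has only $d/K$ coordinates. If they are randomly rotated in $\mathbb R^d$, queries may have norm $\sqrt K$. A correlation of $1/\sqrt K$ then suffices, and this too can be conveyed with about $d/K$ bits. Neither version forces a full vector to be sent at each step.

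Our function instead reuses the same coordinates. It has $K$ stages. In each stage the protocol must find $O(\log n)$ hidden *keys* in succession, in *work blocks* of dimension $\Omega(d/\log n)$. Using a key requires constant correlation with it. At the end of the stage, a small *ledger block* records the progress and releases the work blocks for fresh keys. The function stays smooth and has no stationary point until the last stage is finished.

The nodes that discover successive keys are then dominated by a branching process. Theorem 2 shows that this process dies out unless the stage lasts $\tilde\Omega(\tau_\star)$ rounds.

### 4.4 Heterogeneous Data

Now let the oracle of node $v$ be unbiased for $\nabla f_v$, with variance at most $\sigma^2$. As in Tyurin (2026b), the smoothness and gap assumptions concern only the average $f$. Denote the minimax time by $T_\varepsilon^{\rm het}$.

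**Theorem 5.** *Suppose all $h_v$ are equal, $I\ge C\log^2n$ and $d\ge CI\log(nI(\bar\tau+\tau_\star))$. Then*
$$c\,I\Big(\bar\tau+\frac{\tau_\star}{\log^4n}\Big)\ \le\ T^{\rm het}_\varepsilon\ \le\ C\,I\,(\bar\tau+\tau_\star)\log(ndI).$$
*The bound $cI\bar\tau$ holds even with exact gradients.*

## 5 Examples

**Impact of Topology.** Take $h_v=\ell_e=1$ and $b_e=\omega d$. Up to the logarithmic cost of encoding a number, this is the budget of Choco-SGD with a sparsifier that keeps a fraction $\omega$ of the coordinates.

For $u\ne v$, the capacity is zero if $\operatorname{dist}(u,v)>\tau$. Otherwise
$$\omega d\,(\tau+1-\operatorname{dist}(u,v))\le\operatorname{cap}_\tau(u,v)\le\omega d\,\tau\min\{\deg u,\deg v\}.$$
On the ring, torus and star, balls are therefore single nodes for $\tau<1/(4\omega)$. For $\tau\ge2/\omega$, they lie between the graph balls of radii $\tau/2$ and $\tau$. On the complete graph, paths with at most two edges give capacity at least $(n-1)\omega d(\tau-1)$. These estimates yield Table 1.

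For example, the optimal number of rounds on the ring is, for $\sigma\ge\varepsilon$,
$$\tilde\Theta\Big(\min\Big\{\frac{L\Delta\sigma^2}{\varepsilon^4},\ \ \frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta\sigma}{\varepsilon^3}+\frac{L\Delta}{\omega\varepsilon^2}\Big\}\Big).$$
Up to logarithms, linear speedup is possible exactly when $\sigma^2/\varepsilon^2\gtrsim n^2+n/\omega$.

**Comparison to Baselines.** On every network, $\operatorname{cap}_\tau(u,v)$ is at most $\tau$ times the minimum $u$–$v$ cut. Hence every ball lies in one class of nodes with pairwise cuts at least $d/\tau$. Theorem 4 therefore extends the Gomory–Hu lower bound of Tyurin (2026b), with bandwidth counted in bits, to all protocols.

**Conclusion.** For smooth non-convex problems in high dimension, the best uncompressed mini-batch method is optimal up to logarithms on every undirected network. Larger provable gains from compression must use something outside this model, such as additional structure in the objective or the noise, or asymmetric links. We do not settle the convex case, dimensions below $L\Delta/\varepsilon^2$, or the exact logarithmic factors.

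## A Basic Identities and Inequalities

### A.1 Flows over Time

The *time-expanded graph* has vertices $(v,s)$ for $0\le s\le\tau$. It has arcs $(v,s)\to(v,s+1)$ of infinite capacity. For each edge $e=\{u,v\}$ and both orientations, it has arcs $(u,s)\to(v,s+\ell_e)$ of capacity $b_e$.

**Lemma 6.** *$\operatorname{cap}_\tau(A,v)$ is the maximum flow from $A\times\{0\}$ to $(v,\tau)$. Moreover, $\operatorname{cap}_\tau(u,v)=\operatorname{cap}_\tau(v,u)$, and $\operatorname{cap}_\tau(u,v)\ge k\operatorname{cap}_t(u,v)$ for positive integers $k$ with $kt\le\tau$.*

*Proof.* A finite cut is described by the first time $\pi(u)\in\{0,\dots,\tau+1\}$ at which each node $u$ is on the source side. The arc $(u,s)\to(u',s+\ell_e)$ crosses it exactly when $\pi(u)\le s<\pi(u')-\ell_e$. So the cut has capacity $\operatorname{cost}(\pi)$, and the first claim is the max-flow min-cut theorem. For symmetry, replace $\pi$ by $\tau+1-\pi$. For the last claim, repeat a flow in $k$ consecutive windows. ∎

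### A.2 Soft Correlations

Let $U(z)=\sqrt{1+\|z\|^2}$ and $\rho(z)=\nabla U(z)=z/U(z)$. For a unit vector $\theta$, put $a(z)=\langle\theta,\rho(z)\rangle\in(-1,1)$. Differentiation gives
$$\nabla a=(\theta-a\rho)/U,\qquad\|\nabla a\|\le1,\qquad\|\nabla^2a\|\le6,\qquad\|\nabla^2U\|\le1. \tag{2}$$

**Lemma 7.** *If $a(z)\le\frac12$ and $\beta\ge4$, then $\|\rho(z)-\beta\nabla a(z)\|\ge\frac12$.*

*Proof.* Put $\kappa=\beta/U$ and $g=\rho-\kappa(\theta-a\rho)$. If $\kappa\ge2$, then
$$-\langle g,\theta\rangle\ge2(1-a^2)-a\ge1,$$
because the middle expression is concave and equals $1$ at $a=-1$ and at $a=\frac12$. If $\kappa<2$, then $U>2$. Using $1-\|\rho\|^2=U^{-2}$, we get
$$\langle g,\rho\rangle=1-(1+\kappa a)/U^2\ge\tfrac12 .$$
Both $\theta$ and $\rho$ have norm at most one. ∎

## B Proof of Theorem 2: Covering by Balls

Let $H\subseteq\Gamma(A)$ be maximal subject to $\operatorname{cap}_\tau(u,v)<d$ for all distinct $u,v\in H$. The balls around $H$ cover $\Gamma(A)$, so it suffices to show $|H|\le4|A|$. Assume $H\neq\emptyset$, and put $w=t+1$ and $\eta=1/m$. We use region growing in the style of Leighton and Rao (1999).

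**Splitting a set.** Let $X\subseteq H$ contain two distinct nodes, and let $\pi$ attain their capacity. Then $\operatorname{cost}(\pi)<d$. For $k\in[J]$, define
$$X_k^-=\{u\in X:\pi(u)\le2w(k-1)\},\qquad X_k^+=\{u\in X:\pi(u)\ge2wk\},$$
and let $X_k^0$ be the rest of $X$. Both $X_k^-$ and $X_k^+$ are nonempty, since $\tau+1\ge 2wJ$.

If $|X_k^0|>\eta|X_k^-|$, then $|X^-_{k+1}|>(1+\eta)|X_k^-|$. This happens for at most $\log n/\log(1+\eta)\le m^2$ indices. The same count applies to $X_k^+$. Hence at least $J/2$ indices satisfy
$$|X_k^0|\le\eta\min\{|X_k^-|,|X_k^+|\}. \tag{3}$$

Let $\pi_k$ be $\pi$ clipped to $[2w(k-1),2wk]$. The function $y\mapsto(y-\ell_e)_+$ is superadditive on $[0,\infty)$, so $\sum_k\operatorname{cost}(\pi_k)\le\operatorname{cost}(\pi)$. Thus some $k$ satisfies both (3) and $\operatorname{cost}(\pi_k)\le2d/J$. Record this $\pi_k$, discard $X_k^0$, and recurse on $X_k^-$ and $X_k^+$ until only singletons remain.

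**Half of the nodes survive.** We claim that $|X|\le s^{1+\eta}$ if $X$ has $s$ survivors. This holds for singletons. If the two sides have $s_1\le s_2$ survivors, then induction, (3) and convexity give
$$|X|\le(1+\eta)s_1^{1+\eta}+s_2^{1+\eta}\le(1+\eta)s_2^\eta s_1+s_2^{1+\eta}\le(s_1+s_2)^{1+\eta}.$$
Start from $X=H$, and let $H'$ be the set of its $s$ survivors. Since $n^\eta\le2$, we have $|H|\le2s$.

**Isolating the survivors.** For $e=\{u,u'\}$, let $y_e$ be the sum of $(|\pi'(u)-\pi'(u')|-\ell_e)_+$ over the $s-1$ recorded functions $\pi'$. Then $\sum_eb_ey_e\le2ds/J$.

Let $\delta$ be the shortest-path metric with edge lengths $\ell_e+y_e$. Every recorded function is 1-Lipschitz for $\delta$, so distinct survivors are at distance at least $2w$. The functions
$$\varphi_v(u)=(w-\delta(v,u))_+,\qquad v\in H',$$
therefore have disjoint supports. An edge meets at most two supports and contributes at most $b_ey_e$ to each cost. Hence $\sum_v\operatorname{cost}(\varphi_v)\le4ds/J$.

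At least $s-|A|$ of the supports miss $A$. For each such $v$, the function $\varphi_v$ is feasible for $\operatorname{cap}_t(A,v)$, so its cost is at least $8d/J$. Thus $8(s-|A|)\le4s$, which gives $|H|\le2s\le4|A|$. ∎

## C Proof of Theorem 3: Convergence of Algorithm 1

First consider the ideal run, in which sums are taken over the integers. Then $g^{(k)}$ is unbiased, and its variance is at most
$$\frac{\sigma^2}{16N}+\frac{nd\gamma^2}4\le\frac{\varepsilon^2}8 .$$
Smoothness gives
$$\mathbb Ef(x^{(k+1)})\le\mathbb Ef(x^{(k)})-\frac1{2L}\mathbb E\|\nabla f(x^{(k)})\|^2+\frac{\varepsilon^2}{16L}.$$
Summing over $k$ yields $\mathbb E\|\nabla f(\hat x)\|^2\le2L\Delta/I'+\varepsilon^2/8\le\varepsilon^2/4$. So the ideal run fails with probability at most $1/4$.

We also have $\sum_k\mathbb E\|g^{(k)}\|^2\le I'\varepsilon^2$. With probability at least $11/12$, every entry of every $g^{(k)}/\gamma$ therefore has absolute value at most $2\sqrt{12I'nd}<q/2$. In that event the real and ideal runs coincide.

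The success probability is thus at least $2/3$. Each iteration takes at most $16\tau_\star+2\tau_\star\lceil\log q\rceil$ rounds. ∎

## D Proof of Theorem 4: The Lower Bound

### D.1 The Hard Function

Fix positive integers $K,m\le d/2$. Split $x\in\mathbb R^d$ into $m$ *work blocks* of dimension $D=\lfloor d/(2m)\rfloor$ and $K$ *ledger blocks* of dimension $D'=\lfloor d/(2K)\rfloor$. Any remaining coordinates are unused.

Keys are indexed by $(i,j)\in[K]\times[m+1]$ and ordered lexicographically. We call $i$ the *stage*. Key $(i,j)$ is a unit vector $\theta_{ij}$. It belongs to work block $j$ if $j\le m$, and to ledger block $i$ if $j=m+1$. Put
$$a_{ij}(x)=\langle\theta_{ij},\rho(z)\rangle,\qquad c_i=a_{i,m+1},$$
where $z$ is the corresponding block of $x$.

Fix a $C^2$ function $\psi$ that equals $0$ on $(-\infty,\frac38]$, equals $1$ on $[\frac12,\infty)$, and is strictly increasing in between. Define
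$$W_{ij}=\big(1-\psi(c_i+\tfrac18)\big)\prod_{r<i}\psi(c_r)\prod_{l<j}\psi(a_{il}),$$
$$\Theta(y)=2(m+1)\,\psi(y+\tfrac18)+(1+y)\,\psi(y+\tfrac14),$$
$$\Phi=\sum_i\Theta(c_i)+\sum_{i,j}W_{ij}\,(1+a_{ij}),\qquad F(x)=\sum_{\text{blocks }z}U(z)-4\Phi(x).$$

If $W_{ij}(x)>0$, then $i$ is the first index with $c_i\le\frac38$. So **at most one stage has nonzero weights at any point**. If $W_{ij}(x)=0$, then one of its factors vanishes together with its first two derivatives, so $\nabla W_{ij}(x)=0$ and $\nabla^2W_{ij}(x)=0$.

We say that $x$ *hits* key $k$ if $a_k(x)>\frac18$. Key $k$ is the *frontier* of $x$ if it is not hit and $W_k(x)>0$.

**Lemma 8.** *There is an absolute integer constant $C_0$ such that the following hold for all choices of keys.*

1. *$F$ is $C_0m$-smooth, $F(0)-\inf F\le40Km$, and $\|\nabla(W_ka_k)\|\le C_0$ for every $k$.*
2. *If $x$ does not hit the last key, then $\|\nabla F(x)\|\ge\frac12$.*
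3. *A point has at most one frontier. It hits the predecessor of its frontier, if there is a predecessor.*
4. *The point $x$, together with the indices and values of the keys it hits, determines the index $k$ of its frontier and the vector $\nabla F(x)+4\nabla(W_ka_k)(x)$. If there is no frontier, these data determine $\nabla F(x)$.*

*Proof.* (1) Each weight is a product $W=\prod_r\phi_r(\alpha_r)$. Here the $\alpha_r$ are correlations in distinct blocks, $0\le\phi_r\le1$, and $|\phi_r''|\le M:=\sup|\psi''|$. Since $1-\phi_r\ge0$ on $\mathbb R$, Taylor's formula gives $(\phi_r')^2\le2M(1-\phi_r)$. The partial derivatives in the $\alpha_r$ thus satisfy
$$\sum_r(\partial_rW)^2\le2M\sum_r(1-\phi_r)\prod_{s\ne r}\phi_s\le2M,\qquad\sum_{r\ne s}(\partial_r\partial_sW)^2\le8M^2,\qquad|\partial_r^2W|\le M.$$
For the first two bounds, regard the $\phi_r$ as success probabilities of independent trials. The probabilities of exactly one failure and of exactly two failures are at most one.

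Because the blocks are distinct, (2) now shows that $W$ has gradient and Hessian of norm $O(1)$ as a function of $x$. The same follows for $W_ka_k$. At any point, at most $m+1$ weights contribute. The Hessian of $\sum_i\Theta(c_i)$ is block diagonal with norm $O(m)$. This proves smoothness.

For the gap, $U$ is minimal at $0$, and $0\le\Phi\le K(2m+4)+2m+2\le10Km$.

(2) Regard $\Phi$ as a function of independent variables $a_k\in(-1,1)$. Its only decreasing factors are the $1-\psi(c_i+\frac18)$. Their contribution to $\partial\Phi/\partial c_i$ is at least $-2(m+1)\psi'(c_i+\frac18)$, which the first term of $\Theta$ cancels. Consequently,
$$\frac{\partial\Phi}{\partial a_k}\ge W_k\ \text{ for all }k,\qquad \frac{\partial\Phi}{\partial c_i}\ge1\ \text{ if }c_i\ge\tfrac14 .$$

Let $i$ be the first index with $c_i<\frac12$. It exists because $c_K\le\frac18$. If $c_i\ge\frac14$, take $k=(i,m+1)$. Otherwise take $k=(i,j)$ for the first $j$ with $a_{ij}<\frac12$, so that $W_k=1$.

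In both cases $a_k<\frac12$ and $\beta:=4\,\partial\Phi/\partial a_k\ge4$. Any other key in the same block belongs to a stage whose weights vanish. The gradient of $F$ in this block is therefore $\rho-\beta\nabla a_k$, and Lemma 7 applies.

(3) Only one stage has positive weights. If $W_{ij}>0$, then all earlier keys of stage $i$ and all earlier ledger keys are hit.

(4) The functions $\psi(y)$, $\psi(y+\frac18)$ and $\Theta(y)$ vanish together with their derivatives for $y\le\frac18$. So the hit keys determine all $W_k$, $\nabla W_k$ and $\nabla[\Theta(c_i)]$ at $x$. The only terms of $\nabla F$ left undetermined are the $-4\nabla(W_ka_k)$ for keys $k$ that are not hit. These vanish unless $k$ is the frontier. ∎

### D.2 Parameters and Oracle

Set
$$m=\lceil\log n\rceil+3,\qquad K=\Big\lfloor\frac{I}{640C_0m^2}\Big\rfloor,\qquad\lambda=\frac{4\varepsilon C_0m}{L},\qquad p=\Big(1+\frac{\sigma^2}{256C_0^2\varepsilon^2}\Big)^{-1}.$$
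The assumptions of the theorem give $K\ge1$ and $K,m\le d/2$.

Let $f(\lambda x)=4\varepsilon\lambda F(x)$. By Lemma 8, $f$ is $L$-smooth and has gap at most $\Delta$. Moreover, $\|\nabla f(\lambda x)\|\ge2\varepsilon$ unless $x$ hits the last key. From now on we identify the query $\lambda x$ with $x$.

If $x$ has no frontier, the oracle returns the exact gradient. If $x$ has frontier $k$, it draws a coin $\xi\sim\mathrm{Bernoulli}(p)$ and returns
$$4\varepsilon\big[\nabla F(x)-4(\xi/p-1)\nabla(W_ka_k)(x)\big].$$
This is unbiased, and its variance is at most $256C_0^2\varepsilon^2(1-p)/p=\sigma^2$.

If $\xi=1$, we say that key $k$ is *revealed* to the node at the time the answer arrives. By Lemma 8(4), an answer can be computed from the query, the coin, the keys it hits and the key it reveals, if any.

Draw all coins in advance. The coin $\xi_{v,k,r}$ serves the $r$-th query of node $v$ that has frontier $k$. No coin is used twice, so this does not change the law of the run. Draw the keys independently of each other and of the coins. A key in a block of dimension $D_k$ is uniform on $\{\pm D_k^{-1/2}\}^{D_k}$. By Hoeffding's inequality, a fixed point hits key $k$ with probability at most $e^{-D_k/128}$.

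Finally, set
$$J=2^{13}C_0^2m^2,\qquad t+1=\max\{1,\lfloor\tau_\star/(2J)\rfloor\}\ \ge\ \tau_\star/(4J).$$
Since $D\ge d/(4m)$ and $p\nu\le256C_0^2$, we have
$$8d/J\le D/256,\qquad p\nu\le J/4. \tag{4}$$

Fix a protocol with horizon $T\le K(t+1)/2$. Queries started at time $T$ are never answered, so we drop them and count the output as a query started at time $T$.

### D.3 A Key Does Not Cross a Small Cut

For $\pi:[n]\to\mathbb Z_{\ge0}$, call the step of node $u$ at time $s$ *early* if $s<\pi(u)$. Let $\mathcal B(k,\pi)$ be the event that key $k$ is revealed in no early step, and yet some early step starts a query that hits $k$.

**Lemma 9.** *Fix the coins, the randomness of the protocol and all keys except $k$. For every fixed $\pi$,*
$$\Pr[\mathcal B(k,\pi)]\le2^{\operatorname{cost}(\pi)}\,n(T+1)\,e^{-D_k/128}.$$

*Proof.* At most $\operatorname{cost}(\pi)$ bits are written in steps that are not early and read in early steps. Their positions do not depend on $\theta_k$.

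For each possible value of these bits, simulate the early steps in order of time. Answer every query as if it did not hit $k$, and stop if an answer due in an early step would reveal $k$. The simulation does not use $\theta_k$. All simulations together produce a list of at most $2^{\operatorname{cost}(\pi)}n(T+1)$ queries, and this list is independent of $\theta_k$.

Suppose $\mathcal B(k,\pi)$ occurs, and consider an earliest early query that hits $k$. The answers received in early steps up to that time come from strictly earlier early queries. These neither hit nor reveal $k$. So the simulation with the true crossing bits is correct up to and including this query, and the query is on the list. A union bound over the list finishes the proof. ∎

### D.4 The Branching Process

Let $\Gamma$ be defined as in Theorem 2, with the present $t$ and $J$. Call node $v$ *lucky* for key $k$ if $\xi_{v,k,r}=1$ for some $r\le\lfloor t/h_v\rfloor$. Define
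$$A_{i,1}=\{v: v\text{ is lucky for }(i,1)\},\qquad A_{i,j+1}=\{v\in\Gamma(A_{ij}):v\text{ is lucky for }(i,j+1)\}.$$
These sets depend only on the coins. Call stage $i$ *slow* if $A_{i,m+1}=\emptyset$.

**Lemma 10.** *With probability at least $3/4$, more than $K/2$ stages are slow.*

*Proof.* If $t=0$, no node is lucky and all stages are slow. Otherwise put $\tau=\tau_\star-1$. Then $N(\tau)<\nu$ and $\tau+1\ge2J(t+1)$. In particular, $\lfloor\tau/h_v\rfloor\ge2J\lfloor t/h_v\rfloor$ for all $v$.

The coins of key $(i,j+1)$ are independent of $A_{ij}$. By Theorem 2 and (4),
$$\mathbb E\big[|A_{i,j+1}|\,\big|\,A_{ij}\big]\le p\sum_{v\in\Gamma(A_{ij})}\lfloor t/h_v\rfloor\le p\cdot4|A_{ij}|\cdot\frac{\nu}{2J}\le\frac{|A_{ij}|}2 .$$
A stage therefore fails to be slow with probability at most $n2^{-m}\le\frac18$. Markov's inequality, applied to the number of such stages, gives the claim. ∎

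### D.5 Proof of Theorem 4

**Excluded events.** For $j\le m$ and $v\notin\Gamma(A_{ij})$, choose a minimizer $\pi_{ijv}$ for $\operatorname{cap}_t(A_{ij},v)$. It depends only on the coins, and by (4) its cost is at most $D/256$. For every $s\in\{0,\dots,T+1\}$, we exclude the following events.

- (a) $\mathcal B(k,\pi)$ for every key $k$ and the constant function $\pi\equiv s$.
- (b) $\mathcal B\big((i,j),\,s+\pi_{ijv}\big)$ for all $i,j,v$ as above.

By Lemma 9, their total probability is at most
$$K(m+1)(n+1)\,n\,(T+2)^2\,e^{-\min\{D,D'\}/256}\le\tfrac1{12}.$$
Here we used $K(m+1)\le I$, $T\le I\tau_\star$, $\min\{D,D'\}\ge d/(4I)$ and the assumption on $d$. Assume from now on that none of these events occurs.

**Keys are found in order.** Let $s_k$ be the first time at which a query hitting key $k$ starts, or $\infty$ if there is none. By (a), a key that is hit has been revealed by time $s_k$. By Lemma 8(3), the revealing query hits the preceding key. Hence $s_k$ is nondecreasing in $k$.

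**A slow stage takes at least $t+1$ rounds.** Fix a stage $i$. Put $s=s_{(i-1,m+1)}$, with $s=0$ for $i=1$, and suppose that $s<\infty$.

By Lemma 8(3) and the ordering above, every query with frontier in stage $i$ starts at time $s$ or later. So node $v$ receives at most $\lfloor t/h_v\rfloor$ answers to such queries by time $s+t$. We claim that, for each $j\in[m+1]$,
$$\text{up to time } s+t,\text{ key }(i,j)\text{ is revealed only to nodes of }A_{ij}. \tag{5}$$

For $j=1$, this follows from the definition of a lucky node. Suppose (5) holds for some $j\le m$. Let $v\notin\Gamma(A_{ij})$ and take $\pi=s+\pi_{ijv}$. Early steps of nodes in $A_{ij}$ occur before time $s$, and early steps of all other nodes occur by time $s+t$. So no early step reveals $(i,j)$.

By (b), no early query hits $(i,j)$. Since $\pi(v)=s+t+1$, node $v$ starts no query hitting $(i,j)$ by time $s+t$. A query that reveals $(i,j+1)$ must hit $(i,j)$. Therefore a node to which $(i,j+1)$ is revealed by time $s+t$ lies in $\Gamma(A_{ij})$ and is lucky for that key. This proves (5) for $j+1$.

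If stage $i$ is slow, (5) shows that its ledger key is not revealed by time $s+t$. Hence $s_{(i,m+1)}\ge s+t+1$.

**Conclusion.** With probability at least $1-\frac14-\frac1{12}=\frac23$, no excluded event occurs and more than $K/2$ stages are slow. The last key is then not hit by time $T$, so $\|\nabla f(\hat x)\|\ge2\varepsilon$. By averaging, there is a fixed choice of keys on which the protocol fails with probability at least $2/3$. Therefore
$$T_\varepsilon>\frac{K(t+1)}2\ge\frac{K\tau_\star}{8J}\ge\frac{c\,I\,\tau_\star}{\log^4n}.\qquad∎$$

## E Proof of Theorem 5: Heterogeneous Data

**Upper bound.** Run Algorithm 1 with $S=[n]$, with $\tau=\max\{\bar\tau,\tau_\star\}$ in place of $\tau_\star$, and with $N=N(\tau)\ge\nu$. All local batches have the same size, so in the ideal run $g^{(k)}$ is unbiased for $\nabla f$. The proof in Appendix C applies unchanged.

**Lower bound.** The term containing $\tau_\star$ follows from Theorem 4. For the other term, choose $u,v$ with $\operatorname{cap}_{\bar\tau-1}(u,v)<d$. Use the function and scaling of Appendix D with $m=1$, so that $K=\Theta(I)$. Split it as
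$$F_v=-4\sum_iW_{i2}(1+a_{i2}),\qquad F_u=F-F_v .$$
Give $u$ and $v$ the corresponding parts of $f$, multiplied by $n$. Give all other nodes the zero function. Every oracle returns exact gradients.

By the proof of Lemma 8(4), an answer is determined by the query and the keys it hits, with two exceptions. At $u$, a frontier of the form $(i,1)$ is also revealed. At $v$, a frontier of the form $(i,2)$ is also revealed. Lemma 9 holds with this meaning of "revealed", by the same proof.

Put $t=\lfloor(\bar\tau-1)/1024\rfloor$, and let $\pi$ attain $\operatorname{cap}_t(u,v)$. By Lemma 6, $\operatorname{cost}(\pi)\le d/1024\le D/256$. For a horizon $T\le K(t+1)/2$, exclude the events (a) and all events $\mathcal B((i,1),s+\pi)$. As before, their total probability is at most $1/12$.

Outside these events, keys are found in order. Let $s$ be the start of stage $i$, defined as in D.5. Key $(i,1)$ is revealed only to $u$, and not before time $s$. Hence $v$ does not hit it by time $s+t$, and so $(i,2)$ is not revealed by then.

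Every stage thus takes at least $t+1\ge\bar\tau/1024$ rounds, and the last key is not hit by time $T$. This gives $T^{\rm het}_\varepsilon\ge cI\bar\tau$. ∎
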